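# Age-Aware GB-PANDAS: Throughput optimality and queue-length tail analysis for affinity scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

The GB-PANDAS algorithm assigns multi-type tasks to multi-skilled servers without using the arrival rates. Its throughput optimality says that a steady state exists, but not how long the queues are, nor whether the mean delay is finite. We answer these questions for non-preemptive service times with power-law tails, whose indices may differ between servers.

We propose age-aware GB-PANDAS, which adds the elapsed service time of the running task to each server's workload. Both algorithms are throughput optimal whenever service times have finite means. For all arrival rates in the capacity region outside finitely many hyperplanes, we determine the tail of the stationary number of tasks up to constant factors. We do this for the age-aware algorithm under arbitrary compatibility constraints, and for the original algorithm when every server can process every type.

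If, in addition, the tail index at each server does not depend on the task type, the age-aware algorithm has the best order of tail among all non-preemptive algorithms that do not know task sizes in advance. This class includes algorithms that know the arrival rates and keep a central queue. The original algorithm can have infinite mean delay in systems where the age-aware one has finite mean delay.

**Keywords:** affinity scheduling, data locality, heavy tails, stragglers, throughput optimality.

## 1 Introduction

In affinity scheduling, tasks of several types are assigned to servers whose speed depends on the type. Yekkehkhany, Hojjati and Hajiesmaili [1] proposed GB-PANDAS for this problem, extending weighted-workload routing [2] to any number of data locality levels. Their main theorem states that the system is positive recurrent throughout the capacity region, for arbitrary non-preemptive service times.

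Positive recurrence is a weak guarantee under heavy tails, since a stable system can have infinite mean delay. Later work extended stability to general rate matrices [3] and to unknown rates with bounded service times [4]. The heavy-traffic steady state has been described for exponential service times [5]. We know of no published result that gives the queue-length tail in the affinity model with heavy-tailed service times.

In this work, we strengthen the theorem of [1] to a two-sided tail estimate, and we modify the algorithm to reach the best possible order. Suppose that the heaviest service time tail at server $m$ has order $y^{-1-a_m}$. Call a set of servers a *cut* if the other servers cannot carry the load, and let $\beta$ be the smallest sum of the $a_m$ over a cut. For arrival rates in the capacity region outside finitely many hyperplanes, the stationary number of tasks $|Q|$ behaves as follows.

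- Under age-aware GB-PANDAS, $P(|Q|>x)$ has order $x^{-\beta}$.
- If all types have the same order of tail at each server, no non-preemptive algorithm that is blind to task sizes has a smaller order.
- If every server can process every type, as in [1], the original algorithm has a tail of explicit order. It matches $x^{-\beta}$ when all $a_m>1$, and it can be polynomially heavier otherwise.

The upper bounds hold at every arrival rate in the capacity region.

### 1.1 Stragglers in the MapReduce Framework

A straggler is a task that runs much longer than expected, and stragglers are a familiar problem in MapReduce [6]. They create backlog in two ways.

First, stragglers may occupy all servers of a cut at once. The system is then overloaded until one of them ends. This is the source of the order $x^{-\beta}$.

Second, GB-PANDAS values a running task at its mean service time, however long it has run. A server held by a very long straggler therefore accepts tasks whenever the other queues grow. It stores a share of every overload that occurs during the straggler's lifetime, long after the other servers have recovered. Under the age-aware rule, such a server accepts a task only if the congestion elsewhere is comparable to the straggler's age. We prove that this removes the second effect.

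Section 2 gives the model and Section 3 the algorithms. Section 4 states and proves the main theorem, and Section 5 compares the algorithms on examples. Section 6 reviews related work and Section 7 concludes. The lemmas are proved in the Appendix.

## 2 System Model

Time is slotted, and the set of servers is $\mathcal M=\{1,\dots,M\}$.

**Task Type:** The set $\mathcal L$ of types is finite. Type $i$ can be processed by a nonempty set $\mathcal M_i$ of compatible servers, and each server is compatible with some type. The system is *fully flexible* if $\mathcal M_i=\mathcal M$ for all $i$.

**Service Process:** Service is non-preemptive and service times are independent. The service time of type $i$ at server $m\in\mathcal M_i$ has distribution $F_{im}$ on $\{1,2,\dots\}$, with finite mean $s_{im}$. Let $\bar s$ be an integer that bounds all the means.

*Remark.* The model of [1] is the fully flexible case with $F_{im}=F_n$ and $s_{im}=1/\alpha_n$ whenever type $i$ is $n$-local to server $m$.

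**Arrival Process:** The arrival vectors $A(t)=(A_i(t):i\in\mathcal L)$ are i.i.d. over slots, with means $\lambda_i>0$. The total number of arrivals in a slot is at most an integer $C_A$, and it is zero with positive probability.

**Tail Assumptions:** Write $\bar F_{im}=1-F_{im}$. For given numbers $a_m>0$, we use the following assumptions, each for all $y\ge1$.

- **(A1)** $\bar F_{im}(y)\le Cy^{-1-a_m}$ for every compatible pair.
- **(A2)** For each $m$, $\bar F_{im}(y)\ge cy^{-1-a_m}$ for at least one compatible type $i$.
- **(A3)** $\bar F_{im}(y)\ge cy^{-1-a_m}$ for every compatible pair.

Thus (A1) and (A2) allow a different tail at each locality level. Put $a(B)=\sum_{m\in B}a_m$ and $a_*=\min_m a_m$.

The positive constants $c,C$, and those implied by $O(\cdot)$, $\gtrsim$ and $\asymp$, may depend on the system and on $\lambda$. Estimates involving $x$ or $\ell$ are meant for large $x$ or $\ell$.

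### 2.1 The Capacity Region with Servers Removed

For $B\subseteq\mathcal M$, let $\Lambda_B$ be the set of rate vectors that have a decomposition $\lambda_{im}\ge0$, $m\in\mathcal M_i\setminus B$, with

$$
\sum_m\lambda_{im}=\lambda_i\quad(i\in\mathcal L),\qquad \sum_i\lambda_{im}s_{im}<1\quad(m\notin B).\tag{1}
$$

Define $\bar\Lambda_B$ in the same way with $\le1$ in place of $<1$. The capacity region is $\Lambda=\Lambda_\emptyset$.

Fix $\lambda\in\Lambda$. The set $B$ is *spare* if $\lambda\in\Lambda_B$, and is a *cut* otherwise. Subsets of spare sets are spare, $\emptyset$ is spare, and $\mathcal M$ is a cut.

We call $\lambda$ *non-critical* if $\lambda\notin\bar\Lambda_B$ for every cut $B$. Each $\bar\Lambda_B$ is a polytope whose interior lies in $\Lambda_B$, so the critical vectors lie in finitely many hyperplanes.

Define

$$
\beta=\min_{B\text{ a cut}}a(B),\qquad b_j=\min_{B\text{ a cut}}a(B\setminus\{j\}).
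$$

Then $\beta=\min_j(a_j+b_j)\ge a_*$. Define also $f=\sum_{j\in\mathcal M}f_j$, where

$$
f_j(x)=\sum_{T\ge x}T^{-1-a_j}\min\{1,Tx^{-1-b_j}\}\asymp
\begin{cases}
x^{-a_j-b_j},&a_j>1\text{ or }b_j=0,\\
x^{-1-b_j}\log x,&a_j=1,\ b_j>0,\\
x^{-a_j(1+b_j)},&a_j<1.
\end{cases}\tag{2}
$$

The estimate follows by splitting the sum at $T=x^{1+b_j}$. In particular, $f(x)\gtrsim x^{-\beta}$, and up to a logarithmic factor $f(x)$ has order $x^{-\theta}$, where

$$
\theta=\min_j\big(a_j+b_j\min\{1,a_j\}\big).
$$

## 3 The Age-Aware GB-PANDAS Algorithm

Let $Q_m(t)$ be the number of tasks at server $m$ at the beginning of slot $t$, including a task in progress. Let $|Q(t)|$ be the total number of tasks in the system.

**Workload of Server $m$:** The workload $W_m(t)$ is the sum of the mean service times of the tasks at $m$. The age $\Psi_m(t)$ is the number of slots already spent on the task in progress, or zero if there is none. Put

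$$
X_m(t)=W_m(t)+\chi\,\Psi_m(t).
$$

The choice $\chi=0$ gives the *original* algorithm of [1], and $\chi=1$ gives the *age-aware* algorithm.

- **Routing:** A type $i$ task arriving in slot $t$ joins a server $m\in\mathcal M_i$ that minimizes $s_{im}X_m(t)$. Ties are broken uniformly and independently.
- **Scheduling:** A free server with waiting tasks starts one of them, chosen by a fixed rule from the ordered list of their types. This covers the prioritized scheduling of [1] and first-come-first-served.

Neither algorithm uses the arrival rates or the tail indices.

For comparison, call an algorithm *admissible* if it runs each started task to completion on one compatible server and does not know a service time before the task starts. It may know all distributions, keep a central queue, move waiting tasks, and idle.

### 3.1 Queue Dynamics

In each slot, arrivals are routed, free servers start tasks, and one unit of service is given. Finished tasks then leave.

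Let the variables $\omega_{m,t}$ be independent and uniform on $(0,1)$. A type $i$ task started by $m$ in slot $t$ gets service time $F_{im}^{-1}(\omega_{m,t})$. This is at most

$$
S^*_{m,t}=\max_{i:\,m\in\mathcal M_i}F_{im}^{-1}(\omega_{m,t}),
$$

which has finite mean and tail $\max_i\bar F_{im}$. Let $\mathcal F_t$ be the history before slot $t$, including all $\omega_{m,u}$ with $u<t$.

The state $Z(t)$ records the waiting lists and, for each task in progress, its type, age and full service time $S_m(t)$. We set $S_m(t)=0$ if no task is in progress. The algorithms never look at $S_m(t)$.

The empty state is reachable from every state and has a self-loop. Hence $Z$ is an irreducible aperiodic Markov chain on the countable set of states reachable from the empty state.

The workload vector moves by at most $K_0=\bar s(C_A+M)$ per slot in the $L^1$ norm. Define the congestion level

$$
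Y(t)=\max_{i\in\mathcal L}\ \min_{m\in\mathcal M_i}X_m(t).
$$

Since $1\le s_{im}\le\bar s$, the routing rule gives

$$
\text{server } m\text{ receives a task in slot }t\ \Longrightarrow\ X_m(t)\le\bar s\,Y(t).\tag{3}
$$

## 4 Throughput Optimality and Tail Orders

**Theorem 4.1.** *Let $\lambda\in\Lambda$.*

**(a)** *Under both algorithms, $Z$ is positive recurrent. Only finite means are needed.*

**(b)** *Under (A1), the stationary number of tasks satisfies*

$$
P(|Q|>x)=O(x^{-\beta})\ \text{ for the age-aware algorithm},
$$

$$
P(|Q|>x)=O(f(x))\ \text{ for the original algorithm}.
$$

**(c)** *Assume (A2) and let $\lambda$ be non-critical. Then $P(|Q|>x)\gtrsim x^{-\beta}$ for both algorithms. If the system is fully flexible, then $P(|Q|>x)\gtrsim f(x)$ for the original algorithm.*

**(d)** *Assume (A3) and let $\lambda$ be non-critical. Every admissible algorithm, from every initial state, satisfies $P(|Q(t)|>x)\ge cx^{-\beta}$ for all large $x$ and all $t\ge Cx$. The same bound therefore holds in any stationary regime.*

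*Remark.* The proof of stability in [1] uses a fixed time window within which the task in progress ends with probability bounded below, whatever its age. Such a window exists only if the tails decay at least geometrically. We therefore prove (a) again, with a window that depends on the state.

**Proof:** For $D\subseteq\mathcal M$, let $U_D(t)$ be the Euclidean norm of $(W_m(t):m\notin D)$, and put $V=U_\emptyset$. Choose $\gamma\in(0,1)$ so that every spare set has a decomposition (1) with all loads at most $1-\gamma$. Put

$$
\eta=\frac{\gamma}{2(|\mathcal L|\bar s+3)}.
$$

Fix $\delta\in(0,\eta]$, chosen as in Lemma 4.3 when (A1) is assumed. The following notions depend on a large integer scale $\ell$.

- A task is *long* if its service time exceeds $\delta\ell$. A server is *slow* in an interval of slots if it works on a long task in one of them.
- A *block* is an interval of $\ell$ slots. It is *typical* if two conditions hold. First, at most $(\lambda_i+\eta)\ell$ tasks of each type $i$ arrive in it. Second, for each server, the sum of $\min\{S,\delta\ell\}-s$ over the tasks that it starts in the block is at most $\eta\ell$. Here $S$ and $s$ are a task's actual and mean service times.
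- An interval is *calm* if all blocks contained in it are typical and its slow servers form a spare set. Subintervals of a calm interval are calm.

Lemmas 4.2 to 4.6 hold for both algorithms.

**Lemma 4.2.** *There are $g>0$ and an integer $C_0\ge K_0$, independent of $\delta$ and $\ell$, with the following properties. In (i) and (ii), $D$ is spare, and the block starting at $u$ is typical and has no slow server outside $D$.*

*(i) $U_D(u+\ell)\le\max\{U_D(u)-g\ell,\ C_0\ell\}$.*

*(ii) Each $m\notin D$ with $W_m(u)>\bar s\ell$ completes at least $\ell/(2\bar s)$ tasks in the block.*

*(iii) Let $[u,t]$ be calm, with set of slow servers $D$. If $U_D(u)\le C_0\ell+g\ell\lfloor(t-u)/\ell\rfloor$, then $Y(t)\le3C_0\ell$.*

**Lemma 4.3.** *(i) Given $\mathcal F_u$, the block starting at $u$ fails to be typical with probability at most $\varepsilon(\ell)$, where $\varepsilon(\ell)\to0$.*

*(ii) Under (A1), $\delta$ can be chosen so that $\varepsilon(\ell)=O(\ell^{-1-a(\mathcal M)})$. In the stationary system, every interval $I$ of $O(\ell)$ slots then has these properties:*

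- *Server $m$ is slow in $I$ with probability $O(\ell^{-a_m})$.*
- *$I$ fails to be calm with probability $O(\ell^{-\beta})$.*
- *Given $\omega_{j,u}$ for a slot $u$ before $I$, it fails to be calm with probability $O(\ell^{-b_j})$.*

**Lemma 4.4.** *Let $D$ be spare, and put $|z|_D=U_D+\sum_{m\notin D}S_m$ for a state $z$. From $z$, the expected time until all servers outside $D$ are simultaneously empty is at most $C(1+|z|_D)$.*

**Lemma 4.5.** *Under (A1), in the stationary system,*

$$
P(\text{server }j\text{ starts a task in slot }0\text{ and }W_j(0)>x)=O(x^{-\beta}).
$$

**Lemma 4.6.** *Let $D$ be spare, and let the servers outside $D$ be empty at time $0$. Run trials of $d$ slots each, whose outcomes are known when they end. The first starts at time $0$. Each later one starts as soon as the previous one has ended and the servers outside $D$ are empty.*

*Let $T\ge d$. Suppose that each trial starting by time $T-d$ succeeds with conditional probability at least $q$, given the past. Then some trial has succeeded by time $T$ with probability at least $c\min\{1,qT/d\}$, where $c$ does not depend on $q,T,d$.*

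**Lemma 4.7.** *Let $\lambda\notin\bar\Lambda_B$, and let $N_B(t)$ count the completions by servers in $B$ during the first $t$ slots. There are $\zeta>0$ and $t_1$ such that, for every admissible algorithm and initial state,*

$$
|Q(t)|\ge2\zeta t-N_B(t)\quad\text{for all }t\ge t_1
$$

*on an event of probability at least $1/2$. This event depends only on the arrivals and on i.i.d. sequences that supply the service times of the servers outside $B$.*

**Part (a).** Apply Lemma 4.4 with $D=\emptyset$. One slot after the empty state, $|Z|_\emptyset$ has finite mean. Hence the return time to the empty state has finite mean.

In (b) and (c) we use the stationary process, indexed by all integers.

**Part (b).** Let $G(x)=P(V(0)>x)$ and $R=4C_0\bar s$. Fix a server $j$.

If $W_j(0)>x$, then in slot $0$ server $j$ works on a task that it started in some slot $-T\le0$. This requires $S^*_{j,-T}>T$. The variable $S^*_{j,-T}$ is independent of $\mathcal F_{-T}$ and of the decision to start the task.

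By Lemma 4.5, the cases with $W_j(-T)>x/2$ have total probability at most

$$
O(x^{-\beta})\sum_{T\ge0}P(S^*_{j,0}>T)=O(x^{-\beta}).\tag{4}
$$

It remains to treat $W_j(-T)\le x/2$, which forces $T\ge x/(2C_0)$.

*The age-aware algorithm.* Let $\tau$ be the last slot before $0$ in which $j$ received a task. Then $\tau\ge-T$ and $W_j(\tau+1)>x$. So the age $\psi=\Psi_j(\tau)=\tau+T$ is at least $x/(3C_0)$.

Let $\ell$ be the power of two with $R\ell\le\psi<2R\ell$. Then $\ell\ge cx$ and $T\ge\ell$. By (3),

$$
Y(\tau)\ge\psi/\bar s\ge4C_0\ell .
$$

If $V(-T)\le\ell$, then $V(-T+1)\le C_0\ell$, and Lemma 4.2(iii) shows that $[-T+1,\tau]$ is not calm. So either $V(-T)>\ell$, or $[-T+1,-T+2R\ell]$ is not calm at scale $\ell$. By Lemma 4.3(ii), the remaining probability is at most

$$
\sum_{\ell=2^r\ge cx}\ \sum_{T\ge\ell}P(S^*_{j,0}>T)\big(G(\ell)+C\ell^{-b_j}\big)
\le Cx^{-a_*}G(cx)+Cx^{-\beta}.\tag{5}
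$$

*The original algorithm.* Let $\ell=\lfloor x/R\rfloor$, so that $T\ge\ell$. The cases with $V(-T)>\ell$ contribute at most $C\ell^{-a_j}G(\ell)$.

Suppose $V(-T)\le\ell$. Let $\tau$ be the first slot from $-T$ onward with $\max_mW_m(\tau+1)>x$. Then $-T<\tau<0$, and $V\le\sqrt Mx$ on $[-T,\tau]$. Some server with workload above $x-C_0$ receives a task in slot $\tau$, so (3) gives

$$
Y(\tau)>(x-C_0)/\bar s>3C_0\ell .
$$

Take $n=\lceil2R\sqrt M/g\rceil$, so that $ng\ell\ge\sqrt Mx$. Put $u=\max\{-T+1,\tau-n\ell\}$. For either value of $u$,

$$
V(u)\le C_0\ell+g\ell\lfloor(\tau-u)/\ell\rfloor .
$$

By Lemma 4.2(iii), $[u,\tau]$ is not calm. Hence one of the intervals

$$
[-T+1+r\ell,\ -T+1+(r+n+1)\ell],\qquad0\le r\le T/\ell,
$$

is not calm. Given $\omega_{j,-T}$, this has probability at most $C\min\{1,T\ell^{-1-b_j}\}$ by Lemma 4.3(ii). Summing over $T$, the remaining probability is at most

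$$
Cx^{-a_*}G(cx)+Cf_j(x).\tag{6}
$$

*Conclusion.* Put $h(x)=x^{-\beta}$ for the age-aware algorithm and $h=f$ for the original one. We have $G(\sqrt Mx)\le\sum_jP(W_j(0)>x)$, and $h(cx)\asymp h(x)$. So (4)–(6) give

$$
G(x)\le Ch(x)+Cx^{-a_*}G(cx).
$$

Applying this inequality $\lceil\beta/a_*\rceil$ times and then using $G\le1$ gives $G(x)=O(h(x))$. Part (b) follows because $|Q|\le\sqrt MV$.

**Part (c).** We may take $x$ to be an integer. Let $t_0=2\bar sC_A$.

*Short trials.* Suppose that $D$ is spare, that all servers outside $D$ are empty, and that $m\notin D$. A short trial for $m$, with target $y\ge1$, lasts $t_0$ slots. It succeeds if all of the following occur.

1. The first slot brings a task of the type given by (A2) for $m$, and this task is routed to $m$.
2. All other arrivals of that slot are routed outside $D$, and nothing else arrives during the trial.
3. The distinguished task has service time above $y+t_0$, and the other new tasks have service times at most $2\bar s$.

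Empty servers tie for the minimum in the routing rule, and each type has a compatible server outside $D$. A service time is at most $2\bar s$ with probability at least $1/2$. So the trial succeeds with probability at least $cy^{-1-a_m}$.

After a success, the servers outside $D\cup\{m\}$ are empty, and $m$ is on a task with more than $y$ slots left.

*Long trials.* Fix $j$. Choose a cut $B=\{m_1,\dots,m_k\}$ with $m_1=j$ and $a(B\setminus\{j\})=b_j$. By minimality, $D_r=\{m_1,\dots,m_r\}$ is spare for $1\le r<k$. Since $\lambda$ is non-critical, Lemma 4.7 applies to $B$. Fix an integer $L$ with $\zeta(L-M)\ge2M\bar s^2$.

A long trial lasts $Lx$ slots. It starts in a state where all servers other than $j$ are empty and the task of $j$ has more than $Lx$ slots left. It succeeds if $j$ completes nothing and $|Q|\ge4M\bar s^2x$ at all times from $(L-1)x$ to $Lx$ after its start.

To bound its success probability, take $r=1,\dots,k-1$ in turn. Repeat short trials for $m_{r+1}$ with $D=D_r$ and target $Lx$, until the first success. By Lemma 4.6, stage $r$ ends within $x$ slots with conditional probability at least $cx^{-a_{m_{r+1}}}$.

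If all stages do so, then at a stopping time within the first $(M-1)x$ slots, every server of $B$ is on a task that outlasts the long trial. Apply Lemma 4.7 from that time, with $N_B=0$. The long trial then succeeds with conditional probability at least $1/2$. Altogether,

$$
P(\text{the long trial succeeds})\ge cx^{-b_j}.\tag{7}
$$

For the original algorithm in a fully flexible system, success also leaves more than $x$ tasks at $j$. Indeed, some server $m$ ends the trial with at least $4\bar s^2x$ tasks. If $m\ne j$, let $v$ be the last slot of the trial in which $m$ received a task. The routing rule gives

$$
4\bar s^2x-C_0\le W_m(v)\le\bar sW_j(v)\le\bar s^2Q_j(v).
$$

So $Q_j(v)>x$, and $Q_j$ does not decrease during the trial.

*The stationary bounds.* For targets $y_T\ge T$, let $E_T$ be the event that the system is empty at time $-T-t_0$ and that a short trial for $j$, with $D=\emptyset$ and target $y_T$, then succeeds. By (a), $P(E_T)\ge cy_T^{-1-a_j}$. These events are disjoint, because on $E_T$ the last empty time up to $0$ is $-T-t_0$.

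First choose $j$ with $a_j+b_j=\beta$. Take $(L-1)x\le T\le Lx$ and $y_T=Lx$. On $E_T$, a successful long trial starting at $-T$ gives $|Q(0)|>x$. By (7), both algorithms satisfy

$$
P(|Q(0)|>x)\gtrsim x\cdot x^{-1-a_j}\cdot x^{-b_j}=x^{-\beta}.
$$

Now consider the original algorithm in a fully flexible system. Take any $j$, any $T\ge Lx$, and $y_T=T$. On $E_T$, server $j$ completes nothing between times $-T$ and $0$. So any long trial that succeeds in this period gives $Q_j(0)>x$.

If $b_j>0$, then $\{j\}$ is spare, and we repeat long trials using Lemma 4.6 with $d=Lx$. If $b_j=0$, one trial is enough. In both cases,

$$
P(|Q(0)|>x)\gtrsim\sum_{T\ge Lx}T^{-1-a_j}\min\{1,Tx^{-1-b_j}\}\gtrsim f_j(x).
$$

Taking the largest $f_j$ proves (c).

**Part (d).** Choose a cut $B$ with $a(B)=\beta$, and take $\zeta$ from Lemma 4.7. Put $t'=\lceil x/\zeta\rceil$ and $n=\lfloor\zeta t'/(2M)\rfloor$. Condition on the history before time $t-t'$.

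For $m\in B$, generate the service time of the $r$-th task started by $m$ from that time onward as $F_{im}^{-1}(\omega'_{m,r})$. Here $i$ is the type of the task and the $\omega'_{m,r}$ are fresh independent uniform variables. This gives the correct law for any admissible algorithm.

By (A3), $\min_iF_{im}^{-1}(\omega'_{m,r})>t'$ with probability at least $c(t')^{-1-a_m}$. So this happens for some $r\le n$ with probability at least $cx^{-a_m}$. In that case $m$ completes at most $n$ tasks in the next $t'$ slots, whatever the algorithm does.

These events are independent over $m\in B$, and are independent of the event in Lemma 4.7. They all occur with probability at least $cx^{-\beta}$, and then

$$
|Q(t)|\ge2\zeta t'-Mn>x .
$$

This completes the proof. ∎

**Corollary 4.8.** *Assume (A1) and (A2), let $\lambda\in\Lambda$ be non-critical, and let $p>0$.*

- *Under the age-aware algorithm, $E|Q|^p<\infty$ if and only if $p<\beta$. The mean task completion time is finite if and only if $\beta>1$.*
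- *Under the original algorithm in a fully flexible system, the same holds with $\theta$ in place of $\beta$.*

**Proof:** Integrate the tails in (b) and (c). Little's law over regeneration cycles shows that the mean completion time is $1+E|Q|/\sum_i\lambda_i$, whether finite or infinite. ∎

## 5 Comparison of the Algorithms

The examples below follow from Theorem 4.1. In each, the system is fully flexible and $\lambda$ is non-critical.

**A common tail index.** Let all service time tails have order $y^{-\nu}$, and put $a=\nu-1$. Let $k$ be the smallest size of a cut. The age-aware algorithm attains the optimal order $x^{-ka}$. The original algorithm has the same order if $k=1$. For $k\ge2$, it has

$$
P(|Q|>x)\asymp
\begin{cases}
x^{-ka},&\nu>2,\\
x^{-k}\log x,&\nu=2,\\
x^{-a-(k-1)a^2},&1<\nu<2.
\end{cases}
$$

So for $k\ge2$ the original algorithm has optimal order exactly when service times have finite variance.

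For instance, take three servers and three types, each local to a different server. Let the mean service time be $2$ locally and $4$ remotely, and let each type have rate $\lambda_0$. With zero, one or two servers removed, the balanced load per remaining server is $2\lambda_0$, $4\lambda_0$ or $10\lambda_0$. The mean completion time is finite exactly under the following conditions.

| Arrival rate | $k$ | Original | Age-aware |
|---|---|---|---|
| $1/4<\lambda_0<1/2$ | 1 | $\nu>2$ | $\nu>2$ |
| $1/10<\lambda_0<1/4$ | 2 | $\nu>(1+\sqrt5)/2$ | $\nu>3/2$ |
| $0<\lambda_0<1/10$ | 3 | $\nu>3/2$ | $\nu>4/3$ |

By (d), no admissible algorithm improves the last column.

**An erratic extra server.** Take one task type and one server that carries the load, with $a_1=2$. The queue tail has order $x^{-2}$, so the mean delay is finite.

Add a second server with $a_2=1/4$ that is strictly too slow to carry the load alone. The cuts are $\{1\}$ and $\{1,2\}$. Hence $b_1=0$, $b_2=2$, $\beta=2$ and $\theta=3/4$. The added capacity makes the mean delay of the original algorithm infinite, while the age-aware algorithm keeps the order $x^{-2}$.

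In general, adding a server never lowers $\beta$. Deleting the new server from a cut leaves a cut of the old system.

## 6 Related Work

Earlier work falls into two groups.

The first group concerns stability and heavy traffic. Weighted-workload routing [1, 2] is the quadratic case of Stolyar's MinDrift rule [7]. Dai and Harrison [3] prove its maximal stability for general rate matrices, and Yekkehkhany and Nagi [4] treat unknown rates. Xu [5] finds its heavy-traffic stationary limit for exponential service times under resource pooling. Foss and Chernova [8] and Bramson [9] prove stability of shortest-queue networks with general service times. The comparison with an ideal load decomposition in Lemma 4.2 is the argument of [1, 2], applied here to the servers outside a spare set. Lemma 4.4 uses a state-dependent drift criterion of the kind studied in [10].

The second group concerns heavy tails. For identical servers with one first-come-first-served queue, large delays arise when enough long tasks overload the remaining servers. This principle was developed by Whitt [11], Scheller-Wolf and Vesilo [12], and Foss and Korshunov [13], who give tail bounds of matching order at non-integer loads. Their work is the closest to our exponent $\beta$, which replaces a count of servers by a weighted cut. Raaijmakers, Borst and Boxma [14] obtain related results for routing by exact remaining work. Bramson, Lu and Prabhakar [15] show that power-law service times can produce heavy queue tails under shortest-queue routing. They work in a many-server limit under an independence ansatz, and accumulation behind a long task drives the tail there too. Li, Harchol-Balter and Scheller-Wolf [16] obtain optimal response time tails for identical servers, using preemption and known sizes.

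The idea of using elapsed service time in dispatching is not ours. Hellemans and Van Houdt [17] study it for large systems of identical servers. Our contribution is an optimality theorem for it in the affinity model. The truncation in Lemma 4.3 is the classical method of Fuk and Nagaev [18].

## 7 Conclusion and Future Work

For power-law service times and non-critical loads, we have strengthened the throughput optimality of GB-PANDAS to the exact order of its queue-length tail in fully flexible systems. We have also found the exact order for an age-aware version under arbitrary compatibility constraints. That order is optimal among admissible algorithms when the tail index at each server does not depend on the task type.

Several questions remain open. We do not determine the constants in the tails, or the exact orders at critical loads. For the original algorithm with compatibility constraints, our upper and lower bounds need not match. When the tail index at a server depends on the type, we know the order for the age-aware algorithm but do not claim that it is optimal, since another algorithm may avoid the heaviest pairs.

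## References

[1] A. Yekkehkhany, A. Hojjati, M. H. Hajiesmaili. GB-PANDAS: Throughput and heavy-traffic optimality analysis for affinity scheduling. IFIP Performance, 2017. arXiv:1709.08115.

[2] Q. Xie, A. Yekkehkhany, Y. Lu. Scheduling with multi-level data locality: Throughput and heavy-traffic optimality. IEEE INFOCOM, 2016.

[3] J. G. Dai, J. M. Harrison. *Processing Networks: Fluid Models and Stability.* Cambridge University Press, 2020.

[4] A. Yekkehkhany, R. Nagi. Blind GB-PANDAS: A blind throughput-optimal load balancing algorithm for affinity scheduling. arXiv:1901.04047.

[5] Y. Xu. Explicit steady-state approximations for parallel server systems with heterogeneous servers. arXiv:2406.04203.

[6] J. Dean, S. Ghemawat. MapReduce: Simplified data processing on large clusters. *Communications of the ACM*, 2008.

[7] A. L. Stolyar. Optimal routing in output-queued flexible server systems. *Probability in the Engineering and Informational Sciences*, 2005.

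[8] S. Foss, N. Chernova. On the stability of a partially accessible multi-station queue with state-dependent routing. *Queueing Systems*, 1998.

[9] M. Bramson. Stability of join the shortest queue networks. *Annals of Applied Probability*, 2011.

[10] S. P. Meyn, R. L. Tweedie. State-dependent criteria for convergence of Markov chains. *Annals of Applied Probability*, 1994.

[11] W. Whitt. The impact of a heavy-tailed service-time distribution upon the M/GI/s waiting-time distribution. *Queueing Systems*, 2000.

[12] A. Scheller-Wolf, R. Vesilo. Structural interpretation and derivation of necessary and sufficient conditions for delay moments in FIFO multiserver queues. *Queueing Systems*, 2006.

[13] S. Foss, D. Korshunov. On large delays in multi-server queues with heavy tails. *Mathematics of Operations Research*, 2012.

[14] Y. Raaijmakers, S. Borst, O. Boxma. Fork-join and redundancy systems with heavy-tailed job sizes. arXiv:2105.13738.

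[15] M. Bramson, Y. Lu, B. Prabhakar. Decay of tails at equilibrium for FIFO join the shortest queue networks. *Annals of Applied Probability*, 2013.

[16] Z. Li, M. Harchol-Balter, A. Scheller-Wolf. DynaSPLIT: Strong tail-optimal scheduling for the M/G/n with heavy-tailed job sizes. arXiv:2610.17329.

[17] T. Hellemans, B. Van Houdt. Improved load balancing in large scale systems using attained service time reporting. arXiv:2011.08250.

[18] D. Kh. Fuk, S. V. Nagaev. Probability inequalities for sums of independent random variables. *Theory of Probability and Its Applications*, 1971.

## A Appendix

### A.1 Proof of Lemma 4.2

Let $w=(W_m(u):m\notin D)$, and let $\Delta$ be the change of this vector over the block. Then $\|\Delta\|\le K_0\ell$. We bound the arrival and departure parts of $\langle w,\Delta\rangle$.

*Arrivals.* Put $p_i=\min_{m\in\mathcal M_i\setminus D}s_{im}w_m$. The decomposition (1) gives

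$$
\sum_i\lambda_ip_i\le\sum_{i,m}\lambda_{im}s_{im}w_m\le(1-\gamma)\|w\|_1 .
$$

No server outside $D$ is slow, so $|X_m(t)-w_m|\le(K_0+1)\ell$ for $m\notin D$ throughout the block. By the routing rule, a type $i$ task sent to $m\notin D$ contributes $s_{im}w_m\le p_i+C\ell$. A task sent into $D$ contributes nothing.

The block is typical and $p_i\le\bar s\|w\|_1$. So arrivals contribute at most

$$
(1-\gamma+\eta|\mathcal L|\bar s)\,\ell\|w\|_1+C\ell^2 .
$$

*Departures.* A server $m\notin D$ with $w_m>\bar s\ell$ is busy throughout the block. A task started before the block occupies at most $\delta\ell$ of its slots. So the tasks that it starts in the block have total service time at least $(1-\delta)\ell$.

None of these tasks is long and the block is typical, so their means total at least $(1-\delta-\eta)\ell$. All but the last are completed in the block. For $\ell\ge\bar s/\eta$, the completed tasks therefore have means totalling at least $(1-3\eta)\ell\ge\ell/2$. This proves (ii).

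Such a server contributes at most $-(1-3\eta)\ell w_m$ through its departures. Any other server outside $D$ contributes at most $0\le-(1-3\eta)\ell w_m+\bar s\ell^2$.

*The drift.* By the choice of $\eta$, the two parts give $\langle w,\Delta\rangle\le-\frac\gamma2\ell\|w\|_1+C\ell^2$. Hence, for a constant $C_1\ge1$,

$$
U_D(u+\ell)^2\le U_D(u)^2-\gamma\ell\,U_D(u)+C_1\ell^2 .
$$

If $U_D(u)\ge2C_1\ell/\gamma$, the right side is at most $(U_D(u)-\gamma\ell/4)^2$. Otherwise $U_D(u+\ell)\le(2C_1/\gamma+K_0)\ell$. This proves (i), with $g=\gamma/4$ and $C_0=\lceil2C_1/\gamma+K_0\rceil$.

For (iii), apply (i) to $\lfloor(t-u)/\ell\rfloor$ consecutive blocks starting at $u$. Afterwards $U_D\le C_0\ell$, and fewer than $\ell$ slots remain. So $U_D(t)\le2C_0\ell$, and $X_m(t)\le2C_0\ell+\delta\ell$ for $m\notin D$. Every type has a compatible server outside $D$, so $Y(t)\le3C_0\ell$. ∎

### A.2 Proof of Lemma 4.3

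By Hoeffding's inequality, the arrival condition fails with probability exponentially small in $\ell$.

For the service condition, put $y_0=\delta\ell$. Let $v$ be the maximum of $E[\min\{S/y_0,1\}^2]$ over compatible pairs. For $\sigma>0$ and $0\le y\le y_0$,

$$
e^{\sigma y}\le1+\sigma y+(y/y_0)^2e^{\sigma y_0}.
$$

Hence $E\,e^{\sigma(\min\{S,y_0\}-s)}\le\exp(ve^{\sigma y_0})$. A server starts at most one task per slot. Conditioning slot by slot, its service condition fails with probability at most $\exp(-\sigma\eta\ell+\ell ve^{\sigma y_0})$.

By dominated convergence,

$$
\ell v\le\delta^{-1}\max E[S\min\{S/y_0,1\}]\to0 .
$$

Choosing $e^{\sigma y_0}=1/(\ell v)$ bounds the failure probability by $e\,(\ell v)^{\eta/\delta}$. This proves (i).

Under (A1), fix $0<a'<\min\{1,a_*\}$. Since $\min\{S/y_0,1\}^2\le(S/y_0)^{1+a'}$, we have $\ell v=O(\ell^{-a'})$. Choose $\delta\le\eta$ with $a'\eta/\delta\ge1+a(\mathcal M)$. This gives the stated bound on $\varepsilon(\ell)$.

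It follows that $I$ contains a block that is not typical with probability $O(\ell^{-a(\mathcal M)})$. This remains true given any $\omega_{j,u}$ with $u$ before $I$.

Let $J_m$ be the event that, for some slot $t$, we have $S^*_{m,t}>\delta\ell$ and $[t,t+S^*_{m,t}-1]$ meets $I$. If $m$ is slow in $I$, then $J_m$ occurs. By (A1),

$$
P(J_m)\le|I|\,P(S^*_{m,0}>\delta\ell)+\sum_{r\ge1}P\big(S^*_{m,0}>\max\{r,\delta\ell\}\big)=O(\ell^{-a_m}).
$$

The event $J_m$ depends only on $(\omega_{m,t})_t$, so these events are independent. If the slow servers form a cut $B$, then $J_m$ occurs for all $m\in B$. A union bound over cuts gives $O(\ell^{-\beta})$. Given $\omega_{j,u}$, use only the events with $m\ne j$, which gives $O(\ell^{-b_j})$. ∎

### A.3 Proof of Lemma 4.4

Let $x=|z|_D$ be large, and put

$$
u=\lceil x\rceil,\qquad\ell=\lfloor x/(4C_0)\rfloor,\qquad n=\lceil24C_0^2/g\rceil,\qquad t=u+n\ell .
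$$

Then $t\le C_2x$ for a constant $C_2$. The tasks initially in progress outside $D$ end before slot $u$, and $U_D(u)\le3C_0x\le ng\ell$.

Let $S^{\max}$ be the maximum of $S^*_{m,r}$ over all servers and all $0\le r<t$. The means are finite, so $ES^{\max}=o(x)$. By Markov's inequality and Lemma 4.3(i), with probability $1-o(1)$ we have $S^{\max}\le\delta\ell$ and the $n$ consecutive blocks from $u$ are typical. Lemma 4.2(i) then gives $U_D(t)\le C_0\ell\le x/4$.

In every case, $U_D(t)=O(x)$ and $S_m(t)\le S^{\max}$ for $m\notin D$. So there is a constant $x_0$ such that

$$
E_z|Z(t)|_D\le x/2\qquad\text{whenever }x>x_0 .
$$

Sample the chain successively after these state-dependent times. The elapsed time plus $2C_2|Z|_D$ is a nonnegative supermartingale until $|Z|_D\le x_0$. So that set is reached in expected time at most $2C_2|z|_D$.

From that set, the servers outside $D$ empty within a constant number $t_2$ of slots with probability bounded below. It is enough that nothing arrives and that each of their boundedly many waiting tasks has service time at most $2\bar s$. Whatever happens, $|Z|_D$ has bounded mean after these $t_2$ slots.

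The number of such attempts is dominated by a geometric variable. Each attempt, together with the return to the set, takes bounded expected time. The lemma follows. ∎

### A.4 Proof of Lemma 4.5

Put $G(x)=P(V(0)>x)$ and $H(\ell)=P(Y(0)>3C_0\ell)$.

*Step 1: a crude bound.* Let $\ell=\lfloor x/C_0\rfloor$. Outside an event of probability $O(x^{-a_*})$, the block $[-\ell,-1]$ is typical and has no slow server. In that case $V(0)>x$ forces $V(-\ell)>x+g\ell$, by Lemma 4.2(i). With $\rho=1+g/(2C_0)$, stationarity gives

$$
G(x)\le G(\rho x)+O(x^{-a_*}).
$$

Summing over $x,\rho x,\rho^2x,\dots$ gives $G(x)=O(x^{-a_*})$. If $V(0)\le\ell$ and no server is slow in slot $0$, then $Y(0)\le2\ell$. Hence

$$
H(\ell)=O(\ell^{-a_*}).\tag{8}
$$

*Step 2: flow balance.* Define

$$
\kappa(y)=\sum_mP(m\text{ completes a task in slot }0\text{ and }W_m(0)>y).
$$

The process $\phi_m=(W_m-y+\bar s)^+$ is stationary with bounded increments, so its mean increment is zero. To see this, truncate $\phi_m$ and use dominated convergence.

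Each completion counted in $\kappa(y)$ lowers $\phi_m$ by at least $1$. The arrivals of a slot raise $\phi_m$ by at most $C_0$, and only if $m$ receives a task while $W_m>y-\bar s-C_0$. For large $y$, (3) therefore gives

$$
\kappa(y)\le MC_0\,P\big(Y(0)>y/(2\bar s)\big).\tag{9}
$$

*Step 3: improving the exponent.* Fix an integer $K\ge2$ and put $y=6\bar sC_0K\ell$. Choose a constant $n$ with $ng\ell\ge\sqrt M(y+C_0\ell)$.

Suppose that $Y(0)>3C_0\ell$ and that $[-n\ell,0]$ is calm, with set of slow servers $D$. By Lemma 4.2(iii), $U_D(-n\ell)>ng\ell$. So some $m\notin D$ has $W_m(-n\ell)>y+C_0\ell$.

This server's workload stays above $y$ during the first block of the interval. By Lemma 4.2(ii), it completes at least $\ell/(2\bar s)$ tasks there. The expected number of completions above level $y$ in a block is $\ell\kappa(y)$. By Markov's inequality, the case under consideration has probability at most $2\bar s\kappa(y)$.

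Combining this with (9) and Lemma 4.3(ii),

$$
H(\ell)\le C_K\ell^{-\beta}+C_*H(K\ell),\qquad C_*=2\bar sMC_0 .
$$

The constant $C_*$ does not depend on $K$, so we can choose $K$ with $C_*K^{-a_*}\le1/2$. Now iterate the inequality. By (8), the remainder $C_*^rH(K^r\ell)$ tends to zero. Since $\beta\ge a_*$, we obtain $H(\ell)\le2C_K\ell^{-\beta}$. Then (9) gives $\kappa(y)=O(y^{-\beta})$.

*Step 4: from completions to starts.* A server's workload does not decrease between the start of a task and the beginning of that task's last slot. By stationarity,

$$
\begin{aligned}
&P(j\text{ starts a task in slot }0,\ W_j(0)>x)\\
&\quad=\sum_{r\ge1}P(j\text{ starts a task with service time }r\text{ in slot }1-r,\ W_j(1-r)>x).
\end{aligned}
$$

The events in the sum are disjoint. Each implies that $j$ completes a task in slot $0$ with $W_j(0)>x$. So the sum is at most $\kappa(x)=O(x^{-\beta})$. ∎

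### A.5 Proof of Lemma 4.6

A trial starts with the servers outside $D$ empty. At its end, $U_D\le C_0d$, and each $S_m$ with $m\notin D$ is at most the sum of $d$ variables $S^*_{m,t}$. By Lemma 4.4, the expected time between consecutive starts is at most $C_3d$, for a constant $C_3\ge1$.

Put

$$
n=1+\Big\lfloor\frac{T-d}{2C_3d}\Big\rfloor\ge\frac{T}{4C_3d}.
$$

By Markov's inequality, each of the first $n$ trials starts by time $T-d$ with probability at least $1/2$. Let $\pi$ be the probability of a success by time $T$. Decomposing according to the first successful trial,

$$
\pi\ge q\sum_{r=1}^nP(\text{trial }r\text{ starts by }T-d\text{ and no earlier trial succeeded})\ge nq\big(\tfrac12-\pi\big).
$$

Hence $\pi\ge\frac14\min\{1,nq\}$. ∎

### A.6 Proof of Lemma 4.7

The set $\bar\Lambda_B$ is compact and convex, and it is closed under decreasing coordinates within the nonnegative orthant. By separation, there are prices $p_i\in[0,1]$ and $\zeta>0$ with

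$$
\sum_ip_i\lambda_i-3\zeta=\max_{\lambda'\in\bar\Lambda_B}\sum_ip_i\lambda'_i=\sum_{m\notin B}u_m,
\qquad u_m=\max_{i:\,m\in\mathcal M_i}\frac{p_i}{s_{im}} .
$$

Give each type $i$ task the value $p_i$. By the strong law, the arrivals in the first $t$ slots have value $t\sum_ip_i\lambda_i+o(t)$ almost surely.

For each compatible pair $(i,m)$ with $m\notin B$, draw the service times in order from an i.i.d. sequence. Almost surely, the sum of the first $n$ terms differs from $ns_{im}$ by $o(t)$, uniformly in $n\le t$.

The tasks that $m$ starts and completes in the first $t$ slots have total service time at most $t$. Their means therefore total at most $t+o(t)$, and their value is at most $u_mt+o(t)$. At most one further task, in progress at time $0$, is completed by $m$.

The completions by servers in $B$ have value at most $N_B(t)$. Since every task has value at most one,

$$
|Q(t)|\ge3\zeta t-o(t)-N_B(t).
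$$

The error term has a bound that depends only on the arrivals and these i.i.d. sequences, and not on the algorithm or the initial state. Choose $t_1$ so that, with probability at least $1/2$, this bound is at most $\zeta t$ for all $t\ge t_1$. ∎
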